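# Tight Gradient Penalties, Cube Tilings, and Stochastic Dynamic Programs with Scalar Integer Actions

Claude

*Autonomous unpublished manuscript*

Information relaxations with gradient penalties give tight bounds for convex stochastic dynamic programs (DPs), and also for integer DPs with $L^\natural$-convex costs. We determine which other kinds of discrete convexity have this property. We consider finite-scenario DPs with one integer action per period. Costs are real valued and come from a class that is closed under nonnegative combinations, integer shifts, and linear price terms and that satisfies a mild growth condition. We show that gradient penalties are tight under every information structure if and only if all costs in the class are convex on the triangulation dual to a single lower triangular tiling of space by cubes. Each such class is preserved by the Bellman recursion and has a greedy algorithm for gradients. Up to nonanticipative integer changes of variables, $L^\natural$-convexity is the only maximal class with at most three periods, but with $T$ periods there are at least $2^{T^3/12-O(T^2)}$. Finally, we show that the new classes disappear in two standard settings: models with positively homogeneous convex costs, and event-driven models with recurring controls. In both, gradient penalties are always tight if and only if the costs are $L^\natural$-convex in suitable variables.

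*Subject classifications:* dynamic programming; information relaxations; discrete convexity; stochastic integer programming.

## 1. Introduction

Stochastic DPs are usually too large to solve, so in practice one uses a heuristic policy and looks for a bound showing that little has been lost. Information relaxations provide such bounds by letting the decision maker (DM) see the future and charging her for using it. Charges that are linear in the actions are especially convenient, because they leave the structure of the hindsight problem intact. Brown and Smith (2014; hereafter BS) show that, for convex DPs, linear penalties built from gradients of the value functions can make the bound tight.

Many decisions, however, are indivisible. Both applications in BS have one integer action per period: a request is accepted or rejected, or a number of units is ordered. In their lost-sales model, BS obtain tight bounds by passing to accumulated orders, in which the costs are $L^\natural$-convex. They close by noting that their calculations depend on such special structure. With integer actions there is a prior question: what structure is needed for a tight gradient penalty to exist at all? It is not enough for each cost to have a convex extension, because on the lattice a gradient of a sum need not be a sum of gradients. Is $L^\natural$-convexity the only possibility, or is it one of many?

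In this paper, we answer this question for real-valued costs and one integer action per period. We fix a class of costs and allow arbitrary random demands (integer shifts), prices, and information about them. Our main result, Theorem 3.1, classifies the classes for which gradient penalties are always tight, subject to a mild growth condition. A real lower triangular matrix $B$ with unit diagonal determines a tiling of space by unit cubes centered at the points $Ba$, $a\in\mathbb Z^T$. We call a cost *$B$-convex* if lattice points whose cubes meet always have a common gradient. Gradient penalties are always tight exactly when all costs in the class are $B$-convex for one generic $B$.

One choice of $B$ gives $L^\natural$-convexity. Beginning with four periods, other choices give kinds of discrete convexity that no unimodular change of variables reduces to it. All of them share the properties that make $L^\natural$-convexity useful in dynamic programming. They pass to value functions, their gradients can be found from $T+1$ function values, and their optimal policies have bounded sensitivity. Thus, in this framework, the mere existence of tight penalties implies all of these properties.

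We then consider two families of models. The first has positively homogeneous convex costs, as in inventory models with linear holding and shortage costs. Here tightness holds if and only if a nonanticipative change of variables makes the costs $L^\natural$-convex. In the second, several controls can each be used repeatedly, as in queueing control. Here the costs must be $L^\natural$-convex in the accumulated controls, up to signs. These two results are converses to the structural arguments commonly used for such models.

We next review related work. Section 2 sets out the framework, and §3 develops the classification. Sections 4 and 5 treat the two families of models, and §6 concludes. The longer proofs for §3 are in the appendix.

### 1.1. Literature Review

We use the information relaxation framework of Brown et al. (2010) and BS. Linear penalties go back to Rockafellar and Wets (1976). With integer actions they underlie dual decomposition (Carøe and Schultz 1999) and Lagrangian dual decision rules (Daryalal et al. 2020), and they generally leave a duality gap.

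Sufficient conditions for avoiding the gap come from discrete convex analysis (Lovász 1983, Hajek 1985, Favati and Tardella 1990, Murota 2003). Zipkin (2008) applies $L^\natural$-convexity to lost sales, and Chen et al. (2014) study integrality in several inventory models. The closest characterizations that we know concern different objects. Kong et al. (2013) and Sun et al. (2015) study total unimodularity of the constraint matrices of stochastic programs. Danilov and Koshevoy (2004) relate classes of discrete convex sets to unimodular systems. Kolmogorov et al. (2015) characterize the finite-domain cost languages that are solved by a linear relaxation. The last two papers have no time ordering. We allow general nonlinear costs, and the time ordering is what makes an explicit classification possible.

Several of our geometric tools are known. Building triangulations one coordinate at a time is the chimney construction surveyed by Haase et al. (2021). Complexes dual to tilings by cubes appear in Edelsbrunner and Kerber (2012), and triangular cube tilings are used for deterministic rounding by Vander Woude et al. (2022). Lossless online rounding is studied for matchings by Buchbinder et al. (2023). Our Lemma 4.1 is close to a result of Ziegler (1991) on supersolvable matroids. To our knowledge, the classification and the two converse theorems are new.

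## 2. The Basic Framework and Results

### 2.1. The Primal Problem

Uncertainty is described by a finite set $\Omega$ of scenarios, each with positive probability, and a filtration $\mathcal F_1\subseteq\cdots\subseteq\mathcal F_T$. The scenario need not be known in period $T$. In period $t$ the DM chooses $a_t\in\mathbb Z$. We write $a=(a_1,\dots,a_T)$ and $a^t=(a_1,\dots,a_t)$, and we let $\mathbf e_t$ denote the $t$th unit vector.

A *policy* is a map $\alpha:\Omega\to\mathbb Z^T$ such that each $\alpha_t$ is $\mathcal F_t$-measurable. A *fractional policy* is defined in the same way, with values in $\mathbb R^T$. The total cost in scenario $\omega$ is $f_\omega:\mathbb Z^T\to\mathbb R$, and the primal problem is

$$\min_\alpha\ \mathbb E[f_\omega(\alpha(\omega))].\tag{1}$$

A *minorant* of $f$ is an affine function that is at most $f$ on the lattice. We assume throughout that costs have minorants. A *contact set* of $f$ is a set of lattice points on which some one minorant equals $f$. The slope of that minorant is a *gradient* of $f$ at each of these points. The convex envelope $\bar f$ is the supremum of the minorants. It is a finite convex function on $\mathbb R^T$.

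### 2.2. Duality Results

A *linear penalty* is a map $\lambda:\Omega\to\mathbb R^T$ with $\mathbb E[\lambda_t\mid\mathcal F_t]=0$ for all $t$. Then $\mathbb E[\lambda^\top x]=0$ for every fractional policy $x$, so

$$\mathbb E\Big[\inf_{a\in\mathbb Z^T}\{f_\omega(a)-\lambda(\omega)^\top a\}\Big]\tag{2}$$

is a lower bound on (1). We say that $\lambda$ *certifies* $\alpha$ if $\alpha(\omega)$ solves the inner problem in (2) in every scenario. The following lemma is standard Lagrangian duality.

**Lemma 2.1.** *For an optimal policy $\alpha$ with expected cost $V$, the following are equivalent.*

(i) *Some linear penalty certifies $\alpha$.*

(ii) *The supremum of (2) over linear penalties equals $V$.*

(iii) *$\mathbb E[\bar f_\omega(x(\omega))]\ge V$ for every fractional policy $x$.*

*Proof.* Clearly (i) implies (ii). If the inner infimum in (2) is finite, adding it to $\lambda(\omega)^\top a$ gives a minorant of $f_\omega$. Hence (2) is at most $\mathbb E[\bar f(x)]$, and (ii) implies (iii).

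Suppose (iii) holds. Taking $x=\alpha$ shows that $\bar f_\omega$ and $f_\omega$ agree at $\alpha(\omega)$ in every scenario. Thus $\alpha$ minimizes the finite convex function $\mathbb E[\bar f(x)]$ over the linear space of fractional policies. There are therefore subgradients $\lambda(\omega)$ of $\bar f_\omega$ at $\alpha(\omega)$ with $\mathbb E[\lambda^\top x]=0$ on that space. This $\lambda$ is a linear penalty and certifies $\alpha$. □

The gradient penalties of BS are linear penalties, apart from mean-zero terms that do not depend on $a$. Conversely, suppose $\lambda$ certifies $\alpha$, and let $\mathcal F_{T+1}$ denote full information. Taking conditional expectations in the certifying inequalities shows that $\mathbb E[\lambda^t\mid\mathcal F_{t+1}]$ is a gradient of the optimal value function at $\alpha^t$. The gradient penalty built from this selection has slope $\lambda$. Certification therefore means precisely that a tight gradient penalty exists.

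### 2.3. Cost Classes

A function $f$ is *coercive* if $f(a)\ge\eta\|a\|-M$ for some $\eta>0$ and $M$. A *cost class* is a set $\mathcal C$ of real-valued functions on the lattice with the following properties.

(C1) $\mathcal C$ contains the affine functions and is closed under nonnegative linear combinations and under the shifts $f\mapsto f(\cdot-d)$ with $d$ integer.

(C2) Every member of $\mathcal C$ has a minorant, and some member is coercive.

For example, any coercive $f$ generates a cost class. This class contains the costs $f(a-d)+c^\top a$ for all demands $d$ and prices $c$.

A cost class is **exact** if, in every DP whose scenario costs belong to the class, every optimal policy is certified by a linear penalty. By Lemma 2.1, a class that is not exact has an instance with a strictly positive duality gap.

The standard exact class is that of $L^\natural$-convex functions. We use the following description of it (Favati and Tardella 1990, Murota 2003). A *unit chain* is a subset of a cube $z+\{0,1\}^T$ that is totally ordered componentwise. A real-valued $f$ is $L^\natural$-convex if and only if every unit chain is a contact set of $f$.

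A *causal change of variables* is a map $z=Ua$, where $U$ is an integer lower triangular matrix with diagonal entries $\pm1$. It gives bijections between policies and between linear penalties, so it preserves exactness.

## 3. Cube Tilings and Gradient Penalties

### 3.1. Cells and Nonanticipative Rounding

Let $B$ be a real lower triangular matrix with unit diagonal, and write its rows as linear functions

$$\beta_t(a)=a_t+b_t^\top a^{t-1}.$$

A *cell* in $\mathbb Z^t$ is a nonempty set on which each of $\beta_1,\dots,\beta_t$ varies by at most 1. Geometrically, the unit cubes centered at the points $Ba$ tile space, and a cell is a set of points whose closed cubes have a point in common.

Let $E_t$ be the finite set of nonzero $w\in\mathbb Z^t$ with $|\beta_s(w)|\le1$ for all $s\le t$. The cells are the sets whose pairwise differences lie in $E_t$. We regard $\mathbb Z^0$ as a single point, with $E_0=\varnothing$. We call $B$ *generic* if $b_t^\top w$ is not an integer for any $t$ and any $w\in E_{t-1}$. In this case

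$$E_t=\{\pm\mathbf e_t\}\cup\{(w,j): w\in E_{t-1},\ j\in\mathbb Z,\ |j+b_t^\top w|<1\},\tag{3}$$

and each $w\in E_{t-1}$ has two lifts, with consecutive values of $j$. By induction, $E_t$ has $2^{t+1}-2$ elements and meets every nonzero residue class of $\mathbb Z^t$ modulo 2.

**Lemma 3.1.** *Let $B$ be generic.*

(i) Simplices. *Every cell in $\mathbb Z^t$ is contained in a maximal cell, which consists of $t+1$ affinely independent points.*

(ii) Rounding. *For each $x\in\mathbb R^t$ there is exactly one probability distribution $\mu_x$ with mean $x$ that is supported on a cell. Its marginal on the first $t-1$ coordinates is $\mu_{x^{t-1}}$.*

*Proof.* We use induction on $t$, the case $t=0$ being trivial. Let $\sigma$ be a cell in $\mathbb Z^{t-1}$ with $m$ points. By genericity, $\beta_t$ takes distinct values on $\sigma\times\mathbb Z$. List these points as $(y_i)_{i\in\mathbb Z}$ in increasing order of $\beta_t$. A half-open unit interval of values contains exactly one point of each *column* $\{v\}\times\mathbb Z$, $v\in\sigma$. Hence $y_{i+m}=y_i+\mathbf e_t$, and the cells that project into $\sigma$ are the nonempty subsets of the *windows*

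$$W_i=\{y_i,\dots,y_{i+m}\}.$$

A window contains one lift of each point of $\sigma$ and one additional lift. It is therefore affinely independent when $\sigma$ is. Every cell projects to a cell, so taking $\sigma$ maximal proves (i).

Any distribution as in (ii) must have marginal $\mu_{x^{t-1}}$, by uniqueness in dimension $t-1$. Let $\sigma$ be the support of this marginal, and let $\nu_i$ be its unique lift to $\{y_i,\dots,y_{i+m-1}\}$. The lifts supported on $W_i$ are exactly the mixtures of $\nu_i$ and $\nu_{i+1}$. The mean last coordinate of $\nu_i$ is strictly increasing in $i$ and rises by 1 every $m$ steps. Exactly one of these distributions therefore has mean last coordinate $x_t$. □

The proof describes a simple rounding rule. The DM keeps a weighted list of integer histories. To increase the expected action in period $t$, she adds a unit to the history whose index $\beta_t$ is lowest.

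**Definition.** For generic $B$, a function $f:\mathbb Z^t\to\mathbb R$ is **$B$-convex** if every cell is a contact set of $f$. We let $\mathcal C_B$ denote the set of $B$-convex functions on $\mathbb Z^T$.

Define the interpolation $f^B(x)=\sum_z\mu_x(z)f(z)$. By uniqueness of $\mu_x$, it is affine on the convex hull of each cell. We have

$$f\text{ is }B\text{-convex}\iff f^B=\bar f\iff f^B\text{ is convex}.\tag{4}$$

Indeed, $\bar f\le f^B$ always holds, and a minorant touching $f$ on the support of $\mu_x$ gives equality at $x$. If $f^B$ is convex, its affine piece on any maximal cell is a minorant, because the hull of that cell has an interior.

For example, take $\beta_t(a)=a_t-\theta(a_1+\cdots+a_{t-1})$ with $0<\theta<1/T$. By (3), $E_t$ consists of the nonzero 0–1 vectors and their negatives. The cells are then the unit chains, so $B$-convexity is $L^\natural$-convexity. In this case $\mu_x$ is the law of $\lfloor x+\xi\mathbf 1\rfloor$, where $\xi$ is uniform on $[0,1)$.

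### 3.2. The Classification

**Theorem 3.1.** *Let $\mathcal C$ be a cost class on $\mathbb Z^T$.*

(i) Sufficiency. *If $\mathcal C\subseteq\mathcal C_B$ for some generic $B$, then $\mathcal C$ is exact.*

(ii) Necessity. *If $\mathcal C$ is exact, then $\mathcal C\subseteq\mathcal C_B$ for some generic $B$.*

(iii) Maximality. *For each generic $B$, $\mathcal C_B$ is a cost class and is contained in no larger exact class. Two generic matrices give the same class if and only if they give the same set $E_T$.*

*Proof.* For (i), let $x$ be a fractional policy. Using independent uniform random numbers, draw $Z_t$ from the conditional distribution of the last coordinate under $\mu_{x^t(\omega)}$, given $Z^{t-1}$. By Lemma 3.1(ii), this is well defined and $Z$ has law $\mu_{x(\omega)}$ in scenario $\omega$. For each value of the random numbers, $Z$ is a policy. By (4), $\mathbb E[\bar f(x)]=\mathbb E[f(Z)]$, which is at least the optimal cost. Now apply Lemma 2.1.

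For (ii) and (iii), see Appendices A.1 and A.2. □

The main content is in (ii), which assumes no convexity at all. The idea of its proof is as follows. Suppose two value functions rank the marginal cost of an additional unit in opposite ways at two neighboring histories. Some mixture of them is then indifferent between the two placements of that unit. Working scenario by scenario, a DM can place the unit where it is cheaper without changing any mean action, and a linear penalty cannot charge her for this. Exactness thus forces all value functions to agree on one ranking of marginal costs at neighboring histories. Invariance under shifts makes this ranking additive, so it is represented by a linear index. That index is the next row of $B$.

### 3.3. Structural Properties

For $g$ on $\mathbb Z^t$, write $Pg(v)=\inf_{k\in\mathbb Z}g(v,k)$.

**Proposition 3.1.** *Let $B$ be generic and let $g$ be $B$-convex on $\mathbb Z^t$.*

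(i) Preservation. *If $Pg$ is finite, it is $B$-convex. Hence the value functions of a DP with $B$-convex costs are $B$-convex whenever they are finite.*

(ii) Gradients. *The gradients of $g$ at $z$ are the vectors $p$ with*

$$p^\top w\le g(z+w)-g(z)\quad\text{for all }w\in E_t.$$

*For any real $x$, the value $\bar g(x)$ and a subgradient at $x$ can be computed from $t+1$ values of $g$ using $O(t^3)$ arithmetic and rounding operations.*

(iii) Sensitivity. *Suppose each $g(v,\cdot)$ has a smallest minimizer $k(v)$. Then $|k(v+w)-k(v)+b_t^\top w|<1$ for all $w\in E_{t-1}$.*

*Proof.* (i) The marginal property in Lemma 3.1 gives $g^B(x,r)\ge(Pg)^B(x)$ for all $r$. Choosing a nearly optimal $k$ at each point in the support of $\mu_x$ and applying Jensen's inequality to $g^B$ gives $\inf_r g^B(x,r)\le(Pg)^B(x)$. Thus $(Pg)^B$ is a partial infimum of a convex function, and (4) applies. Expectations preserve $B$-convexity by definition.

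(ii) The inequalities are clearly necessary. The hulls of cells form a locally finite closed cover of space. By uniqueness of $\mu_z$, a hull contains $z$ only if its cell does. The hulls of cells containing $z$ therefore cover a neighborhood of $z$. The inequalities make $z$ a local, and hence global, minimizer of $g^B(x)-p^\top x$. For the computation, construct $\mu_x$ and a maximal cell containing its support as in Lemma 3.1, and interpolate $g$ on that cell.

(iii) Let $x=(v,k(v))$ and $y=(v+w,k(v+w))$, and suppose $\beta_t(y)\ge\beta_t(x)+1$. Then some $y'$ strictly below $y$ in its column makes $\{x,x+\mathbf e_t,y'\}$ a cell. A common gradient on this cell has last component $g(x+\mathbf e_t)-g(x)\ge0$. Hence $g(y)\ge g(y')$, contrary to the choice of $y$. The opposite inequality is excluded by symmetry. □

Part (ii) extends the gradient formula in Proposition 5.1 of BS. Part (iii) says that, between neighboring histories, the optimal action follows a fixed linear rule to within one unit, whatever the probabilities may be. For $L^\natural$-convex costs, it reduces to the sensitivity bounds in Zipkin (2008).

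### 3.4. Classes Beyond $L^\natural$-Convexity

**Proposition 3.2.** *Identify classes that differ by a causal change of variables.*

(i) *For $T\le3$, the only maximal exact class is that of the $L^\natural$-convex functions.*

(ii) *For $T=4$ and sufficiently large $M$, the cost*

$$(5a_4-2a_1-2a_2-2a_3)^2+M\sum_{0\le i<j\le3}(a_i-a_j)^2,\qquad a_0=0,$$

*generates an exact class. It is not $L^\natural$-convex after any unimodular change of variables, causal or not.*

(iii) *The number of maximal exact classes is finite and is at least $2^{T^3/12-O(T^2)}$.*

*Proof.* See Appendix A.3. □

## 4. Example: Inventory Models with Homogeneous Costs

### 4.1. The Model

In many inventory models, doubling all orders and demands doubles the cost. Consider the lost-sales model of BS, starting with no inventory. Index each demand $d_t$ by the order that arrives just before it, and let $y_t=a_t-d_t$. The inventory satisfies $I_t=(I_{t-1}+y_t)^+$, and cumulative lost sales are $I_t-\sum_{s\le t}y_s$. Both are convex and positively homogeneous in $y$, and so is the discounted holding and shortage cost. The constraint $a\ge0$ can be enforced by adding a large multiple of $\sum_t(-a_t)^+$.

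We call a cost class *homogeneous* if it is generated, through the operations in (C1), by restrictions to the lattice of finite, convex, positively homogeneous functions on $\mathbb R^T$. For example, a generator may be the optimal value of a linear program whose right-hand side is linear in $a$, provided this value is always finite.

### 4.2. Results

**Theorem 4.1.** *A homogeneous cost class is exact if and only if there is a causal change of variables $z=Ua$ that makes all of its members $L^\natural$-convex in $z$.*

Call a nonzero integer linear function $u$ on $\mathbb Z^t$ a *unit form* if $|u(w)|\le1$ for all $w\in E_t$. The proof rests on a description of these forms.

**Lemma 4.1.** *For each generic $B$ there is a causal change of variables such that, with $z_0=0$, every unit form on $\mathbb Z^T$ is $z_i-z_j$ for some $i,j\in\{0,\dots,T\}$.*

*Proof.* Suppose $z_1,\dots,z_{t-1}$ have been chosen so that the claim holds on $\mathbb Z^{t-1}$. Since $\mathbf e_t\in E_t$, a unit form on $\mathbb Z^t$ has last coefficient $0$ or $\pm1$. By (3), those with last coefficient $0$ are unit forms on $\mathbb Z^{t-1}$. Let $N$ be the set of those with last coefficient $1$. If $N$ is empty, take $z_t=a_t$.

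Otherwise, consider $w\in E_{t-1}$ and its two lifts $\hat w$ and $\hat w-\mathbf e_t$. Each $u\in N$ has $u(\hat w)\in\{0,1\}$. The difference of two distinct members of $N$ is therefore a unit form on $\mathbb Z^{t-1}$.

Fix $u_0\in N$, and write each nonzero $u-u_0$, $u\in N$, as $z_i-z_j$. Any two of these expressions differ by another expression of the same kind, so they share their first index or their second. It follows that they all share a first index or all share a second index. (If one pair shares only the first index with $(i,j)$ and another shares only the second, those two pairs share neither.) If the first index $i$ is common, take $z_t=u_0+z_i$. If the second index $j$ is common, take $z_t=z_j-u_0$. Each member of $N$, and its negative, now has the required form. □

*Proof of Theorem 4.1.* Sufficiency follows from Theorem 3.1(i). For necessity, choose $B$ by Theorem 3.1(ii) and $z$ by Lemma 4.1. Let $F$ be a generator and let $f$ be its restriction to the lattice.

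We first show that $\bar f=F$. Since $F$ is the supremum of the linear functions below it, $\bar f\ge F$. Conversely, let $p^\top a+c$ be a minorant of $f$. Taking $a=0$ gives $c\le0$. Scaling gives $p^\top a\le F(a)$ for rational $a$, and continuity gives it for all $a$. Thus $\bar f\le F$.

By (4), $F$ is affine on the hull of each cell. Finitely many of these hulls cover a neighborhood of zero, so $F$ is the maximum of finitely many linear functions. Its points of nondifferentiability therefore form a finite union of $(T-1)$-dimensional convex cones.

Let $\Phi$ be one of these cones. It lies in the union of the boundaries of the hulls of maximal cells, so it spans a rational hyperplane. Write this hyperplane as $\{u=0\}$, where $u$ is an integer form with relatively prime coefficients.

We claim that $u$ is a unit form. If not, $u$ varies by at least 2 on some maximal cell $W$. After an integer shift, $u$ takes both signs on $W$, so the hyperplane contains an interior point $x$ of the hull of $W$. Choose a lattice vector $y$ in the relative interior of $\Phi$. For large integers $k$, the point $x+ky$ lies in $\Phi$ and in the interior of the hull of the cell $W+ky$. But $F$ is affine on that hull, a contradiction.

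Thus each $\Phi$ lies in a hyperplane $z_i=z_j$, and $F$ is linear on each region where $z_0,\dots,z_T$ have a fixed order. Every unit chain in the variables $z$ lies in the closure of one such region, so it is a contact set of $f$. The generators, and hence all members of the class, are $L^\natural$-convex in $z$. □

In the lost-sales model, the variables $z_t$ are the accumulated orders. The theorem shows that any exact homogeneous model must admit a transformation of this kind. Causality is essential. For example,

$$|a_3|+|a_3+a_1|+|a_3+a_2|+|a_3+a_1+a_2|$$

is $L^\natural$-convex in the noncausal variables $(a_3,-a_1,a_2+a_3)$. However, four of its hyperplanes of nondifferentiability involve $a_3$, and in causal variables only three hyperplanes $z_i=z_j$ do. The class it generates is therefore not exact.

## 5. Example: Event-Driven Control

### 5.1. The Model

In queueing and revenue management models, several controls become available repeatedly as events occur. Let $x_t\in\mathbb Z^n$ record the accumulated use of $n$ controls, with $x_0=0$. In period $t$, an $\mathcal F_t$-measurable event $i_t\in\{0,1,\dots,n\}$ identifies the available control. The DM chooses $a_t\in\mathbb Z$, and

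$$x_t=x_{t-1}+a_t\mathbf e_{i_t},$$

where $\mathbf e_0=0$ represents a null event. The total cost is $\sum_t g_{t,\omega}(x_t)$, and each $g_{t,\omega}$ belongs to a cost class $\mathcal C$ on $\mathbb Z^n$. The horizon, events, and filtration are arbitrary. We do not assume that the costs are homogeneous.

### 5.2. Results

**Theorem 5.1.** *Every optimal policy of every such DP is certified by a linear penalty if and only if, after the signs of one fixed set of coordinates are reversed, all members of $\mathcal C$ are $L^\natural$-convex.*

*Proof.* For sufficiency, work in the reversed coordinates. Round the states of a fractional policy to $\lfloor x_t+\xi\mathbf 1\rfloor$, using one uniform $\xi\in[0,1)$ for all periods. This defines a randomized integer policy with expected cost $\mathbb E[\sum_t\bar g_t(x_t)]$. The sum of the envelopes is at most the envelope of the total cost, so Lemma 2.1 applies.

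For necessity, define $g_I(x)=\min\{g(y):y_i=x_i\text{ for }i\in I\}$ for coercive $g$. Let $\mathcal W$ be the smallest cost class that contains $\mathcal C$ and is closed under these operations.

Each member of $\mathcal W$ is the attained optimal value of an event-driven problem, as a function of its initial state. A member of $\mathcal C$ uses one null event. A shift is obtained by shifting all costs. A nonnegative combination uses a random choice of problem, revealed at once, with rescaled costs and null events added to equalize horizons. The function $g_I$ is obtained by first letting the DM adjust the coordinates outside $I$. If we use $n$ initial periods to set the state, the proof of Lemma A.1 applies. Thus a contact set of a sum of members of $\mathcal W$ is a contact set of each summand.

As in Step 1 of Appendix A.1, there is $\phi\in\mathcal C$ with $\phi(0)=0$ and $\phi(x)\ge\|x\|$, and each member of $\mathcal W$ has a gradient at every point. Hence $\phi_i=\phi_{\{i\}}$ is a convex function of $x_i$, with $\phi_i(0)=0$ and $\phi_i(x_i)\ge|x_i|$. Subtracting an affine function from $\phi_i(x_i)+\phi_i(x_i-1)$ gives $\psi_i\in\mathcal W$ that vanishes on $\{0,1\}$ and is at least the distance from $x_i$ to this set.

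Let $Q=\{0,1\}^n$. We have the following local-to-global property.

(∗) If $g\in\mathcal W$ and an affine function is at most $g$ on $Q$, with equality on $S\subseteq Q$, then $S$ is a contact set of $g$.

Indeed, $S$ is a contact set of $g+M\sum_i\psi_i$ for large $M$, and hence of $g$.

Call a pair $\{i,j\}$ *positive* if the mixed difference

$$g(x+\mathbf e_i+\mathbf e_j)-g(x+\mathbf e_i)-g(x+\mathbf e_j)+g(x)$$

is positive for some $g\in\mathcal C$ and $x$. Define *negative* pairs in the same way. Given such a $g$, shift it so that $x=0$. For large $M$, the function

$$\Big(g+M\big(\psi_i+\psi_j+\textstyle\sum_{k\ne i,j}\phi_k\big)\Big)_{\{i,j\}}$$

belongs to $\mathcal W$, depends only on $(x_i,x_j)$, and has the same mixed difference at zero as $g$. Rescale it and add an affine function to obtain $h\in\mathcal W$. On $Q$, we can make $h$ the indicator of $x_i=x_j$ for a positive pair and the indicator of $x_i\ne x_j$ for a negative pair.

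Sum these functions, using one for each pair and each sign that occurs, and let $y$ minimize the sum on $Q$. Then $\mathbf 1-y$ is also a minimizer. By (∗), $\{y,\mathbf 1-y\}$ is a contact set of the sum, and therefore of each $h$. If $h(y)=1$, some minorant of $h$ equals 1 at the center of the cube. This is impossible, because the center is also the midpoint of two vertices at which $h=0$. So every $h$ vanishes at $y$.

Now reverse the coordinates with $y_i=1$. All mixed differences of all members of $\mathcal C$ become nonpositive. For a function with nonpositive mixed differences, the affine interpolant on a maximal chain of a unit cube lies below the function on that cube (Lovász 1983). By (∗) and invariance under shifts, every unit chain is a contact set. □

For example, consider $|x_1+x_2+x_3|+|x_1|+|x_2|+|x_3|$. This is the capacity mismatch cost for three itineraries that share one leg and each use a leg of their own. All three pairs are positive, and no reversal of signs makes them all negative. Some event-driven DP with costs of this form therefore has a gap that no gradient selection can close.

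## 6. Conclusions

We have classified the real-valued cost classes for which gradient penalties are always tight when there is one integer action per period. The maximal classes correspond to lower triangular cube tilings. Each has a single nonanticipative rounding rule that preserves convexified costs for every cost in the class and every information structure. With homogeneous costs or recurring controls, only $L^\natural$-convexity remains, up to the stated changes of variables. For these models, a search for a different discrete convexity that always gives tight linear penalties cannot succeed.

The necessity results concern classes and arbitrary information structures. An individual instance, or a family restricted to independent demands, may have tight penalties without satisfying our conditions. The proofs also use finite costs and allow information to arrive between any two scalar decisions. Classifying general hard constraints, or vectors of actions that must be chosen simultaneously, remains open.

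## Appendix. Proofs for §3

### A.1. Proof of Theorem 3.1(ii)

Let $\mathcal C$ be exact, and put $\mathcal V_T=\mathcal C$. Let $\mathcal V_{t-1}$ consist of the sums of an affine function and a nonnegative combination of functions $Pg$, where $g\in\mathcal V_t$ is coercive. For such $g$, the infimum in $Pg$ is attained and $Pg$ is coercive. Each $\mathcal V_t$ is therefore a cost class on $\mathbb Z^t$.

**Lemma A.1 (Splitting).** *If $g_1,g_2\in\mathcal V_t$, every contact set of $g_1+g_2$ is a contact set of both $g_1$ and $g_2$.*

*Proof.* Every $g\in\mathcal V_t$ is the value function of a continuation problem with costs in $\mathcal C$. That is, $g(v)$ is the attained minimum expected cost when the first $t$ actions are fixed at $v$. For $t=T$, use one scenario. To represent $\sum_{i=1}^m c_iPg_i$, choose $i$ uniformly, reveal it just before the period-$t$ action, and continue with the problem for $g_i$, multiplying its costs by $mc_i$. Affine terms can be added to every scenario cost.

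Let $S$ be a nonempty contact set of $g_1+g_2$. After subtracting an affine function from $g_1$, we may assume that every point of $S$ minimizes the sum. Consider the DP in which the first $t$ actions are taken with no information, and then an observed fair coin selects the continuation problem for $g_1$ or $g_2$. Fix $z\in S$. The policy $\alpha$ that chooses $z$ and then continues optimally is optimal. Let $\lambda$ certify it, so that

$$f_\omega(a)\ge f_\omega(\alpha(\omega))+\lambda(\omega)^\top(a-\alpha(\omega))\quad\text{for all }a,\omega.$$

Substitute for $a$ the policy that chooses $v$ and then continues optimally, and take expectations given that the coin shows $i$. The linear terms for periods after $t$ vanish. We obtain

$$g_i(v)\ge g_i(z)+p_i^\top(v-z),\qquad p_i=\mathbb E[\lambda^t\mid\text{coin}=i].$$

The first $t$ periods have no information, so $p_1+p_2=0$. For $v\in S$, the sum of these two inequalities holds with equality. Each therefore holds with equality. □

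We construct the rows of $B$ in order. Suppose the first $t-1$ rows are generic and all members of $\mathcal V_{t-1}$ are $B$-convex. This is trivial for $t=1$. Write $\mathbf e=\mathbf e_t$ and $\Delta g(x)=g(x+\mathbf e)-g(x)$.

*Step 1: Gradients exist.* Add a small linear function to a coercive member of $\mathcal V_t$, so that it remains coercive and takes distinct values at distinct points. Shift its unique minimizer to zero, subtract its minimum, and rescale. This gives $\phi\in\mathcal V_t$ with $\phi(0)=0$ and $\phi(a)\ge\|a\|$.

Let $g\in\mathcal V_t$ and $z\in\mathbb Z^t$. Since $g$ has a minorant, $z$ minimizes $g+M\phi(\cdot-z)$ for large $M$. By Lemma A.1, $g$ has a gradient at $z$. In particular, $\Delta g$ is nondecreasing along each column.

*Step 2: Lifting contact sets.* Call $g$ *sharp at $x$* if

$$g=g_0+\epsilon\,\phi(\cdot-x)+\epsilon\,\phi(\cdot-x-\mathbf e)$$

for some $g_0\in\mathcal V_t$ and $\epsilon>0$. We claim that, for such $g$ and any cell $\sigma\subseteq\mathbb Z^{t-1}$, the set

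$$\{y\in\sigma\times\mathbb Z:\ \Delta g(y-\mathbf e)\le\Delta g(x)\le\Delta g(y)\}\tag{5}$$

is a contact set of $g$.

For $y\in\{x,x+\mathbf e\}$, apply Step 1 to $g-\epsilon\phi(\cdot-y)\in\mathcal V_t$. This gives a vector $p(y)$ with

$$g(a)\ge g(y)+p(y)^\top(a-y)+\epsilon\|a-y\|\quad\text{for all }a.$$

The last components satisfy $p_t(x)\le\Delta g(x)\le p_t(x+\mathbf e)$. Choose a convex combination $r$ of the two vectors with $r_t=\Delta g(x)$. Then $\tilde g(a)=g(a)-r^\top a$ is coercive, and each point of (5) minimizes $\tilde g$ in its column.

The function $P\tilde g$ belongs to $\mathcal V_{t-1}$, so it has a minorant that touches it on $\sigma$. Viewed as a function on $\mathbb Z^t$, this is a minorant of $\tilde g$ that touches it on (5). Adding back $r^\top a$ proves the claim.

*Step 3: Rankings cannot be reversed.* Define

$$D=(E_{t-1}\cup\{0\})\times\mathbb Z,$$

$$K=\{u\in\mathbb Z^t:\Delta g(x+u)\ge\Delta g(x)\text{ for all }x\in\mathbb Z^t,\ g\in\mathcal V_t\}.$$

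The set $K$ is closed under addition and contains $0$ and $\mathbf e$. We claim that $D\subseteq K\cup(-K)$.

Suppose that $u\in D$ belongs to neither set. After shifts, there are $g_1,g_2\in\mathcal V_t$ with

$$\Delta g_1(u)>\Delta g_1(0),\qquad\Delta g_2(u)<\Delta g_2(0).$$

A small perturbation makes $g_1$ sharp at zero and preserves the first inequality. Rescale $g_2$ so that $g=g_1+g_2$ satisfies $\Delta g(u)=\Delta g(0)$. Then $g$ is sharp at zero. By Step 2 with $\sigma=\{0,u^{t-1}\}$, the set $\{0,\mathbf e,u,u+\mathbf e\}$ is a contact set of $g$. By Lemma A.1, $g_1$ agrees with an affine function on this set. Hence $\Delta g_1(u)=\Delta g_1(0)$, a contradiction.

*Step 4: The ranking has a linear index.* Let $K^+=K\setminus(-K)$. Then $0\notin K^+$ and $K+K^+\subseteq K^+$. Since $\Delta\phi(-\mathbf e)<0<\Delta\phi(0)$, we have $\mathbf e\in K^+$.

Fix $w\in E_{t-1}$. By coercivity and Step 1, $\Delta\phi$ is positive sufficiently high in every column. Comparing with $\Delta\phi(-\mathbf e)<0$ shows that $(w,j)\notin-K$ for large $j$. Step 3 then gives $(w,j)\in K^+$. The same argument for $-w$ gives $(w,j)\in-K^+$ for very negative $j$. There is therefore a least integer $j(w)$ with $(w,j(w))\in K^+$.

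Consider the finite set consisting of $\mathbf e$ and the vectors $(w,j(w))$. Every nontrivial nonnegative integer combination of these vectors lies in $K^+$, so it is nonzero. Because the vectors are integral, no nontrivial nonnegative real combination vanishes either. By separation, some linear function $\beta_t$ is strictly positive on all of them. Normalize it so that $\beta_t(\mathbf e)=1$, and perturb its other coefficients slightly to make the new row generic.

This $\beta_t$ is positive on all of $D\cap K^+$. If $u\in D$ is not in $K$, Step 3 gives $-u\in D\cap K^+$, so $\beta_t(u)<0$. We conclude that

$$u\in D\ \text{ and }\ \beta_t(u)\ge0\quad\Longrightarrow\quad u\in K.\tag{6}$$

*Step 5: Every cell is a contact set.* Let $W$ be a maximal cell in $\mathbb Z^t$. It is a window over a cell $\sigma$, with first point $x$ and last point $x+\mathbf e$. For $y\in W$, both $y-x$ and $x+\mathbf e-y$ satisfy the hypothesis of (6). Hence, for every $g\in\mathcal V_t$,

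$$\Delta g(y-\mathbf e)\le\Delta g(x)\le\Delta g(y).$$

If $g$ is sharp at $x$, Step 2 shows that $W$ is a contact set of $g$.

Any $g\in\mathcal V_t$ is a pointwise limit of functions that are sharp at $x$. Since $W$ has $t+1$ affinely independent points, their affine interpolants on $W$ converge to the interpolant of $g$. That interpolant is therefore a minorant of $g$.

Thus all members of $\mathcal V_t$ are $B$-convex. The case $t=T$ gives the result. □

### A.2. Proof of Theorem 3.1(iii)

We construct positive definite quadratics $q_t=q_{t-1}+\gamma_t\beta_t^2$, starting from $q_0=0$. They will have the following property: for every maximal cell $W$, the affine interpolant $\ell_W$ of $q_t$ on $W$ is strictly below $q_t$ at all other lattice points.

Suppose this holds for $t-1$. Let $W$ be a window over a maximal cell $\sigma$, with first point $x$, and put

$$\psi(y)=\big(\beta_t(y)-\beta_t(x)\big)\big(\beta_t(y)-\beta_t(x)-1\big).$$

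In each column over $\sigma$, the minimizers of $\psi$ are exactly the points of $W$. Let $\ell$ be the affine function that interpolates $P\psi$ on $\sigma$. The function

$$(v,k)\ \mapsto\ q_{t-1}(v)-\ell_\sigma(v)+\gamma_t\big(\psi(v,k)-\ell(v)\big)$$

differs from $q_t$ by an affine function. It vanishes on $W$ and is positive on the rest of $\sigma\times\mathbb Z$. For $v\notin\sigma$, we have $q_{t-1}(v)-\ell_\sigma(v)\ge c(1+\|v\|)$ for some $c>0$, while $\psi\ge-1/4$. The function is therefore positive there as well if $\gamma_t>0$ is small enough. There are finitely many maximal cells up to shifts, so one $\gamma_t$ works for all of them.

Thus $q=q_T$ is coercive and $B$-convex, and $\mathcal C_B$ is a cost class. Moreover, every nonempty contact set $S$ of $q$ is a cell. To see this, note that $S$ is finite, let $x$ be its average, and choose a maximal cell $W$ whose hull contains $x$. The average of $q$ on $S$ equals $\bar q(x)=\ell_W(x)$. Hence $q-\ell_W$ vanishes on $S$, so $S\subseteq W$.

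If an exact class contains $\mathcal C_B$, it is contained in some $\mathcal C_{B'}$ by part (ii). Every $B'$-cell is then a contact set of $q$, and so is a $B$-cell. The corresponding sets satisfy $E'_T\subseteq E_T$. They have the same size, so they are equal. Since $E_T$ determines the cells, both remaining assertions follow. □

### A.3. Proof of Proposition 3.2

By (3), $E_t$ is determined by $E_{t-1}$ and the integers $\lfloor b_t^\top w\rfloor$, $w\in E_{t-1}$, and it determines them in turn. The extensions of a given $E_{t-1}$ therefore correspond to the regions cut out by the hyperplanes $b^\top w=k$, with $w\in E_{t-1}$ and $k\in\mathbb Z$. Adding an integer combination of earlier actions to $a_t$ shifts $b_t$ by an integer vector. Reversing the sign of $a_t$ negates $b_t$.

(i) For $t=2$ there is one region up to integer shifts, so we may take $E_2=\pm\{(1,0),(0,1),(1,1)\}$. For $t=3$ there are two regions up to shifts, the two triangles of a unit square. Negation exchanges them.

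(ii) Use the $L^\natural$ rows in the first three periods, and take $\beta_4=a_4-\frac25(a_1+a_2+a_3)$. A maximal unit chain in $\mathbb Z^3$ is described by conditions $a_i-a_j\in\{k_{ij},k_{ij}+1\}$ for $0\le i<j\le3$. The function

$$\sum_{i<j}(a_i-a_j-k_{ij})(a_i-a_j-k_{ij}-1)$$

vanishes on this chain and is positive at all other lattice points. We may therefore use $q_3=\sum_{i<j}(a_i-a_j)^2$ in the induction step of Appendix A.2. For large $M$, the stated cost is then $B$-convex, and its nonempty contact sets are exactly the cells.

Suppose it were $L^\natural$-convex in some unimodular coordinates. In these coordinates, $E_4$ would contain, and hence equal, the set of 30 nonzero 0–1 vectors and their negatives. There would then be 20 unit forms, in the sense of §4.2.

There are in fact 18. Twelve have last coefficient zero, namely the differences $a_i-a_j$ with $i,j\le3$. By (3), the form $a_4-\sum_{i\le3}u_ia_i$ is a unit form exactly when each $u_i$ and each sum of two lie in $\{0,1\}$, and the sum of all three lies in $\{1,2\}$. This gives three forms, which with their negatives make six.

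(iii) We first identify classes only under causal changes with unit diagonal. Allowing signs reduces the count by a factor of at most $2^T$.

Fix $E_m$, where $m=t-1\ge1$. A unit lower triangular matrix that preserves this finite spanning set has finite order, and so is the identity. The inequivalent extensions of $E_m$ therefore correspond exactly to the regions above, taken modulo $\mathbb Z^m$. There are finitely many of these.

For a lower bound, consider the regions whose closures contain zero. They correspond to the regions of the central arrangement $b^\top w=0$, $w\in E_m$. A central arrangement has at least as many regions as there are subspaces spanned by subsets of its normals. This follows from the formula of Zaslavsky (1975), which expresses the number of regions as a sum of one positive integer for each such subspace.

Given a subspace of $\mathbb F_2^m$, choose vectors in $E_m$ that reduce modulo 2 to a basis of it. Their real span $L$ has the same dimension, and $L\cap\mathbb Z^m$ reduces to the given subspace. Different subspaces thus give different spans. Counting the graphs of linear maps from $\mathbb F_2^{\lfloor m/2\rfloor}$ to $\mathbb F_2^{\lceil m/2\rceil}$ shows that at least $2^{\lfloor m^2/4\rfloor}$ regions have zero in their closure.

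The closure of a region contains at most $2^m$ lattice points. Indeed, two such points that agree modulo 2 differ by $2z$, where $z$ is integral and $|2z^\top w|\le1$ for all $w\in E_m$. This forces $z=0$. Each class of regions under integer shifts has therefore been counted at most $2^m$ times.

The number of inequivalent maximal classes is thus at least

$$2^{-T}\prod_{m=1}^{T-1}2^{\lfloor m^2/4\rfloor-m}=2^{T^3/12-O(T^2)}.\qquad\square$$
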